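# On the Maximum in AMSGrad Beyond the Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

AMSGrad repairs Adam by taking a running maximum of its second-moment estimates. Matrix preconditioners have no such maximum, because two positive semidefinite matrices usually have no least upper bound. We determine what this costs. If a preconditioner $X$ is measured by $\operatorname{tr}X^p$, the best dimension-free ratio between an online maximum and the best upper bound chosen in hindsight is exactly $(1+1/p)^p$, for every $p>0$. The lower bound holds for randomized rules with unlimited memory. A new rule, which stores one matrix and agrees with AMSGrad on diagonal inputs, attains it, whereas the two obvious rules lose a power of the dimension. Consequently, AMSGrad's regret guarantee extends to matrix preconditioners with its diameter term doubled, and no smaller factor is possible.

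## 1 Introduction

Adaptive gradient methods precondition each step using past gradients. AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) uses the sum of their squares, and Adam (Kingma & Ba, 2015) uses an exponential moving average $v_t$. Reddi, Kale & Kumar (2018) showed that Adam can have linear regret because its learning rate can increase. Their remedy, AMSGrad, uses $\hat v_t=\max(\hat v_{t-1},v_t)$. This maximum wastes nothing: it lies below every vector that bounds $v_1,\dots,v_t$. Later work improved the analysis of AMSGrad (Alacaoglu et al., 2020) and clarified when Adam fails (Zhang et al., 2022; Heilman & Mohanty, 2026).

Reddi et al. formulate their framework and their monotonicity condition for positive definite matrices, but then restrict to diagonal ones. Non-diagonal preconditioners have since become important (Gupta et al., 2018; Xie et al., 2025). For these, the remedy is not even defined, since two symmetric matrices have a least upper bound only if they are comparable (Kadison, 1951). The analysis of Vaswani et al. (2020) allows full matrices, but takes bounds on the eigenvalues of the preconditioner as an assumption.

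We ask how much of AMSGrad's guarantee survives, and obtain the following answers.

- **A sharp lower bound.** In high dimension, every online matrix maximum loses a factor $(1+1/p)^p-o(1)$ in $\operatorname{tr}X^p$. This is our main result. The factor is $\sqrt3$ when the maximum is applied to the second moments, and $2$ when it is applied to their square roots. The factor $2$ is forced in the regret itself.
- **A matching rule.** We give a matrix maximum with ratio at most $(1+1/p)^p$ in every dimension, and a version of AMSGrad based on it.
- **Two further obstructions.** The obvious matrix maxima lose polynomial factors. Also, no rule stays within a bounded factor of every upper bound in every direction, even in dimension two.

The closest earlier results come from outside optimization. Nikolov, Tang & Ullman (2026) pose the case $p=1$ with rank-one inputs, as a step toward online matrix factorizations with polylogarithmic competitive ratios. Makarychev, Manoj & Ovsiankin (2022, 2023) study increasing sequences of ellipsoids that cover a stream of points, with guarantees that depend on dimension and conditioning. We know of no earlier determination of the optimal ratio for any finite $p>0$.

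## 2 Preliminaries

**Notation.** We write $A\preceq B$ if $B-A$ is positive semidefinite. Powers and the positive part $A_+$ act on eigenvalues. For $x,y\in\mathbb R^{d\times n}$ and $H\succ0$, let $\langle x,y\rangle=\operatorname{tr}x^\top y$ and $\|x\|_H^2=\langle x,Hx\rangle$. Projection onto $\mathcal F$ in this norm is $\Pi_{\mathcal F,H}$. We use the following standard facts (see Bhatia, 1997).

- Inversion reverses $\preceq$ on positive definite matrices, and $A\mapsto A^r$ preserves $\preceq$ on positive semidefinite matrices for $0<r\le1$.
- The map $A\mapsto\operatorname{tr}f(A)$ inherits convexity, strict convexity or concavity from $f$.
- For $X\succ0$ and $B\succeq0$, we have $X\succeq B$ if and only if $B^{1/2}X^{-1}B^{1/2}\preceq I$. For $B=qq^\top$ this reads $q^\top X^{-1}q\le1$.

**Optimization setup.** Let $\mathcal F\subset\mathbb R^{d\times n}$ be compact and convex, with diameter at most $D$ in operator norm. In round $t$ a method plays $x_t\in\mathcal F$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. Its regret is $R_T=\max_{x\in\mathcal F}\sum_{t\le T}(f_t(x_t)-f_t(x))$. With $m_0=0$, $V_0=0$ and $\alpha_t=\alpha/\sqrt t$, we consider the updates

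$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)g_tg_t^\top,\\
x_{t+1}&=\Pi_{\mathcal F,H_t}\big(x_t-\alpha_tH_t^{-1}m_t\big),
\end{aligned}\tag{1}
$$

where $H_t\succ0$ is any function of $g_1,\dots,g_t$. The case $n=1$ is full-matrix preconditioning, and general $n$ is the setting of one-sided Shampoo. If $n=d$ and all matrices are diagonal, we recover the setting of Reddi et al., with $D$ the $\ell_\infty$ diameter.

Adam takes $H_t=V_t^{1/2}$. We call a method *conservative* if

$$
H_t\succeq V_t^{1/2}\qquad\text{and}\qquad \Gamma_{t+1}:=\frac{H_{t+1}}{\alpha_{t+1}}-\frac{H_t}{\alpha_t}\succeq0\qquad\text{for all }t\ge1.
$$

These are the two design properties of AMSGrad: its learning rate never exceeds Adam's, and never increases. The matrix form of the quantity $\sum_i\hat v_{T,i}^{1/2}$ in its regret bound is

$$
M_T=\min\{\operatorname{tr}U:\ U\succeq V_t^{1/2}\text{ for all }t\le T\}.
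$$

**Maximum rules.** A *maximum rule* receives $d\times d$ matrices $B_0\succ0$ and $B_1,B_2,\ldots\succeq0$ one at a time. It answers with matrices $X_0\preceq X_1\preceq\cdots$ such that $X_t\succeq B_t$. An *envelope* of the inputs is a matrix $U$ with $U\succeq B_t$ for all $t\le T$.

The *$p$-ratio* of the rule is the supremum of $\mathbb E\operatorname{tr}X_T^p/\operatorname{tr}U^p$ over finite input sequences and their envelopes. The expectation is over the rule's randomness, if any. On diagonal inputs, the coordinatewise maximum has ratio $1$.

The regret is governed by $\operatorname{tr}H_T$. Applying a rule to $V_t$ and setting $H_t=X_t^{1/2}$ therefore corresponds to $p=1/2$. Applying it to $V_t^{1/2}$ and setting $H_t=X_t$ corresponds to $p=1$.

## 3 The Cost of a Matrix Maximum

The identities $\max(a,b)=a+(b-a)_+=a+a\,(b/a-1)_+$ suggest two rules. Both start from $X_0=B_0$. They update the current matrix $A$, on input $B$, to

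$$
A+(B-A)_+\quad\text{(additive)},\qquad A+A^{1/2}\big(A^{-1/2}BA^{-1/2}-I\big)_+A^{1/2}\quad\text{(multiplicative)}.
$$

Both fail on rank-one inputs that share one large direction and have different small components. The multiplicative rule pays for the shared direction repeatedly, and the additive rule inflates the small components.

**Theorem 1.** *For $p\in[1/2,1]$, the additive rule has $p$-ratio $\Omega(d^{(2-p)/3})$ and the multiplicative rule has $p$-ratio $\Omega(d^p)$.*

All proofs are in the appendix. Our main result applies to every rule. Put

$$C_p=(1+1/p)^p.$$

**Theorem 2.** *For every $p>0$ and $d\ge2$ there are $\eta>0$ and $N_0$ with the following property. For every maximum rule, possibly randomized, there is a fixed sequence, consisting of $\eta I$ followed by at most $N_0$ rank-one matrices, that has an envelope with $\operatorname{tr}U^p\le1$ and on which*

$$\mathbb E\operatorname{tr}X_T^p\ \ge\ C_p-O_p\big(1/\sqrt{\log d}\big).$$

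The construction is recursive. Suppose that some instance forces ratio $c$. We play growing copies of it on disjoint coordinates, coupled through one shared coordinate. Raising the shared coordinate makes later copies cheaper, but the rule does not know how many copies will come.

Compared with hindsight, the rule loses a factor $1+1/p$ from this uncertainty and a factor $c$ inside each copy. Its best compromise loses $(c(1+1/p))^{p/(p+1)}$ on the cost of the coupling. This exceeds $c$ exactly when $c<C_p$, so every ratio below $C_p$ can be amplified.

Allowing violations of monotonicity, and paying for each increase, does not help. If $Z_t\succeq B_t$ is any online sequence, then $Z_0+\sum_{s\le t}(Z_s-Z_{s-1})_+$ is a maximum rule. Hence the total upward variation $\operatorname{tr}Z_0+\sum_s\operatorname{tr}(Z_s-Z_{s-1})_+$ obeys the lower bound for $p=1$.

Theorem 2 leaves open whether moving averages are easier than arbitrary inputs, and whether a large preconditioner causes large regret. The next result settles both questions.

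**Theorem 3.** *For every $\delta\in(0,1)$ there is a dimension $d$ such that the following holds for all $\alpha,D>0$ and $\beta_1,\beta_2\in[0,1)$. Let $\mathcal F=\{x\in\mathbb R^{d\times d}:\|x\|_{\rm op}\le D/2\}$ and $x_1=-(D/2)I$. For every conservative method there are arbitrarily large $T$ and linear losses, with gradients bounded independently of $T$, such that*

$$M_T\le1+\delta\qquad\text{and}\qquad R_T\ge(1-\delta)\frac{D^2\sqrt T}{\alpha}.$$

For comparison, the diameter term of AMSGrad in the diagonal setting is $M_TD^2\sqrt T/(2\alpha)$.

## 4 An Optimal Matrix Variant of AMSGrad

For $A\succ0$ and $B\succeq0$, define

$$
A\vee_pB=\operatorname*{argmin}_{X\succ0,\ X\succeq B}\ \Big\{\tfrac1p\operatorname{tr}X^p+\operatorname{tr}(A^{p+1}X^{-1})\Big\}.\tag{2}
$$

This is a convex program in $X^{-1}$, namely a Bregman projection of $A^{-1}$. It commutes with orthogonal changes of basis and returns $A$ if $A\succeq B$. The constraint $X\succeq A$ is not imposed, but turns out to hold automatically.

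**Theorem 4.** *For every $p>0$, the minimizer in (2) exists and is unique. It is the coordinatewise maximum when $A$ and $B$ are diagonal. The recursion $X_0=B_0$, $X_t=X_{t-1}\vee_pB_t$ is a maximum rule with $p$-ratio at most $C_p$ in every dimension.*

The proof uses the trace-concavity argument from the analysis of full-matrix AdaGrad. The log-determinant potential of Makarychev et al. (2022) is its analogue at $p=0$. Regularized updates are also a familiar tool in online covering (Buchbinder et al., 2014).

**Corollary 1.** *For every $p>0$, the optimal dimension-free $p$-ratio, deterministic or randomized, is exactly $(1+1/p)^p$.*

Taking $p=1$ gives a conservative method.

> **Algorithm 1: Matrix AMSGrad**
>
> **Input:** $x_1\in\mathcal F$ and $\alpha,\beta_1,\beta_2,\epsilon$, with $\epsilon>0$. Set $H_0=\epsilon I$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $g_t$ and compute $m_t,V_t$ by (1).
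> 2. Set $H_t=H_{t-1}\vee_1V_t^{1/2}$.
> 3. Compute $x_{t+1}$ by (1).

**Theorem 5.** *Suppose that $\beta_2\in(0,1)$ and $\gamma=\beta_1/\sqrt{\beta_2}<1$. Put $\Lambda=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\gamma^2)}$. Then Algorithm 1 satisfies*

$$
R_T\le\frac{D^2\sqrt T}{\alpha}(M_T+d\epsilon)+\frac{1+\beta_1}{1-\beta_1}\,\alpha\Lambda\sqrt T\,M_T+\frac{\beta_1\sqrt\Lambda}{1-\beta_1}\,DM_T.
$$

*If every $V_t$ is diagonal, the first term can be halved.*

The first term dominates when $\alpha/D$ is small and $T$ is large. By Theorem 3, no conservative method can improve its coefficient. Passing from diagonal to general matrices thus costs exactly a factor of two in this term.

### 4.1 Extension: guarantees in every direction

The coordinatewise maximum lies below every diagonal envelope. One might hope for a rule with $X_T\preceq C\,U$ for every envelope $U$, where $C$ depends only on $d$. No such rule exists.

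**Theorem 6.** *Let $d\ge2$ and $\kappa\ge16d^2$. For every maximum rule there are rank-one inputs following $B_0=I$, an envelope $U\preceq\kappa I$, and a vector $y\ne0$ such that*

$$\mathbb E\,y^\top X_Ty\ge\Omega(d\log\kappa)\,y^\top Uy.$$

This order is optimal: on such inputs the multiplicative rule achieves $O(d\log\kappa)$, by an argument of Makarychev et al. (2022) recalled in Appendix F. In our normalization, their lower bound is $d$. Their 2023 paper obtains a logarithm in a different model, with non-symmetric bodies and an additional constraint on inner ellipsoids.

## 5 Discussion

The maximum in AMSGrad extends to matrices at a price that does not grow with the dimension, provided that one measures size by a trace and avoids the obvious formulas. That price is exactly $(1+1/p)^p$.

Our regret lower bound concerns conservative methods. It does not cover averaging methods such as AdaGrad, whose learning rate can exceed Adam's. The optimal rule solves a convex program in each round, and we have not tested it empirically. A cheaper optimal rule, and the exact ratio in each fixed dimension, remain open.

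## References

- A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- N. Buchbinder, S. Chen, J. Naor. Competitive analysis via regularization. SODA, 2014.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.
- S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
- R. Kadison. Order properties of bounded self-adjoint operators. Proc. AMS, 1951.
- D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
- Y. Makarychev, N. S. Manoj, M. Ovsiankin. Streaming algorithms for ellipsoidal approximation of convex polytopes. COLT, 2022.
- Y. Makarychev, N. S. Manoj, M. Ovsiankin. Near-optimal streaming ellipsoidal rounding for general convex polytopes. arXiv:2311.09460, 2023.
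- H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.
- A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018. arXiv:1904.09237.
- S. Vaswani, I. Laradji, F. Kunstner, S. Y. Meng, M. Schmidt, S. Lacoste-Julien. Adaptive gradient methods converge faster with over-parameterization (but you should do a line-search). arXiv:2006.06835, 2020.
- S. Xie et al. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.
- Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS, 2022.

# Appendix

## A Proof of Theorem 1

Let $m=d-1$ and use the basis $e_0,\dots,e_m$.

**Multiplicative rule.** On input $qq^\top$, this rule performs the update

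$$A\mapsto A+(1-1/s)_+\,qq^\top,\qquad s=q^\top A^{-1}q.\tag{3}$$

Let $\delta^2=m^{-1/p}$ and $B_0=\delta^2I/2$. Present $q_jq_j^\top$ with $q_j=e_0+\delta e_j$ for $j=1,\dots,m$. Before step $j$ we have $A_{jj}=\delta^2/2$, so Cauchy–Schwarz gives $s\ge\delta^2/A_{jj}=2$. Each step therefore adds at least $1/2$ to $A_{00}$, and $\operatorname{tr}X_T^p\ge(m/2)^p$. The envelope $U=\operatorname{diag}(2,2\delta^2,\dots,2\delta^2)$ has $\operatorname{tr}U^p=2^{p+1}$.

**Additive rule.** We can force any increment $ww^\top$. Put $X=A+ww^\top$ and $q=Xw/\sqrt{w^\top Xw}$. The matrix $X-qq^\top$ is positive semidefinite and annihilates $w$. Hence

$$qq^\top-A=ww^\top-(X-qq^\top)$$

has positive part $ww^\top$.

Let $\mu=m^{-(p+1)/(3p)}\ge1/m$, $\eta=\min(\mu,m\mu^3)$ and $B_0=\operatorname{diag}(1,\eta,\dots,\eta)$. For $j=1,\dots,m$, force the two increments with $w=m^{-1/2}e_0\pm\sqrt\mu\,e_j$. The matrix is diagonal after each pair, so the vectors $q$ of pair $j$ lie in the span of $e_0$ and $e_j$. At both steps,

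$$\langle q,e_0\rangle^2\le X_{00}\le3,\qquad w^\top Xw\ge1/m,\qquad |(Xw)_j|\le\sqrt\mu\,(1/m+2\mu+\eta)\le4\mu^{3/2}.$$

Thus $\langle q,e_j\rangle^2\le16m\mu^3$, and $U=\operatorname{diag}(6,32m\mu^3,\dots,32m\mu^3)$ is an envelope. It has $\operatorname{tr}U^p=6^p+32^p$, while $\operatorname{tr}X_T^p\ge m\mu^p=m^{(2-p)/3}$. ∎

## B Proof of Theorem 2

Implicit constants in this section depend only on $p$.

We first study a game on vectors. Say that $u\in[0,\infty)^m$ *covers* $a\in[0,\infty)^m$ if $\sum_ia_i/u_i\le1$, where $0/0=0$ and $a_i/0=\infty$ for $a_i>0$. An adversary adaptively issues nonzero requests $a$. After each one, a player chooses $v\in(0,\infty)^m$ covering it. No coordinate of $v$ may ever decrease.

Call $c>0$ *forceable in dimension $m$* if some adversary strategy with a bounded number of requests guarantees, against every player, that at the end:

1. $\sum_iv_i^p\ge c$, and
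2. a single vector $u$ with $\sum_iu_i^p\le1$ covers all the requests.

The single request $a=1$ shows that $1$ is forceable in dimension one.

**Lemma 1.** *There is $\rho\in(0,1)$, depending only on $p$, with the following property. Let $c\in[1,C_p)$ be forceable in dimension $m$, and put $\lambda=\log(C_p/c)$. Then $ce^{\rho\lambda^2}$ is forceable in dimension at most $me^{O(1/\lambda)}$.*

*Proof.* Since $C_p<e$, we have $0<\lambda<1$. Let $\theta=\rho_0\lambda$, where $\rho_0<\min(p,1/2)$ is a small positive constant chosen below. Put

$$K=\lceil\theta^{-2}\rceil,\qquad z_k=e^{\theta k},\qquad b_k=(p+1)^{1/p}z_k,\qquad S_k=\sum_{j=1}^kb_j^p=O(z_k^p/\theta).$$

Use one shared coordinate and $K$ disjoint blocks of $m$ coordinates. Let $w$ denote the player's value on the shared coordinate.

**Step 1: the phases.** In phase $k$, run the strategy that forces $c$ on block $k$. When it requests $a$, issue the request that equals $\theta z_k$ on the shared coordinate, $b_ka$ on block $k$, and zero elsewhere. The player's answer satisfies

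$$\frac{\theta z_k}{w}+b_k\sum_{i\in\text{block }k}\frac{a_i}{v_i}\le1.$$

In particular $w>\theta z_k$. Return to the inner strategy the vector with entries

$$v_i'=v_i(1-\theta z_k/w)/b_k.$$

It is positive and covers $a$. It is nondecreasing during the phase because $v$ and $w$ are. It is therefore a legal answer.

Let $w_k$ be the value of $w$ at the end of the phase, and put $r_k=w_k/z_k$. From then on,

$$\sum_{i\in\text{block }k}v_i^p\ge cb_k^p(1-\theta/r_k)^{-p}\ge cb_k^p(1+p\theta/r_k).$$

Adding the shared coordinate, the player's total cost $\sum_i v_i^p$ after phase $k$ is at least

$$
cS_k+z_k^pE_k,\qquad\text{where}\quad E_k=r_k^p+c\,p(p+1)\theta\sum_{j=1}^k\frac{e^{-p\theta(k-j)}}{r_j}.\tag{4}
$$

**Step 2: the cost in hindsight.** Let $u^{(j)}$ be the covering vector supplied by the inner strategy in phase $j$. Put $z_k$ on the shared coordinate, $b_ju^{(j)}/(1-\theta z_j/z_k)$ on each block $j\le k$, and zero elsewhere. This covers all requests of the first $k$ phases, at cost at most

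$$P_k:=z_k^p+\sum_{j=1}^kb_j^p(1-\theta z_j/z_k)^{-p}.$$

We have $(1-x)^{-p}\le1+px+O(x^2)$ on $[0,1/2]$, and $\sum_{l\ge0}e^{-(p+1)\theta l}\le1+\frac1{(p+1)\theta}$. Therefore

$$
P_k\le S_k+\big(p+1+O(\theta)\big)z_k^p=O(z_k^p/\theta).\tag{5}
$$

**Step 3: when to stop.** The adversary stops after the first phase in which

$$E_k\ge c(p+1+\lambda)(1-\theta/p).\tag{6}$$

We claim that this happens by phase $K$. Suppose that all $K$ phases are played. Put

$$\sigma_j=1-e^{-p\theta(K-j+1)}\le p\theta\sum_{l=0}^{K-j}e^{-p\theta l}.$$

Exchanging the order of summation gives

$$\sum_{k=1}^KE_k\ge\sum_{j=1}^K\Big(r_j^p+\frac{c(p+1)\sigma_j}{r_j}\Big).$$

For $s>0$ we have $\min_{r>0}(r^p+s/r)=(p+1)(s/p)^{p/(p+1)}$. Since $0<\sigma_j\le1$, the $j$th summand is at least

$$(p+1)\big(c(1+1/p)\big)^{p/(p+1)}\sigma_j=c(p+1)e^{\lambda/(p+1)}\sigma_j\ge c(p+1+\lambda)\sigma_j.$$

Finally, $\sum_j\sigma_j\ge K-1/(p\theta)\ge K(1-\theta/p)$. The average of the $E_k$ thus satisfies (6), which proves the claim.

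By (4), (5) and (6), the player's cost when the adversary stops is at least

$$c\big[P_k+(\lambda-O(\theta))z_k^p\big].$$

Choose $\rho_0$ so that the $O(\theta)$ term is at most $\lambda/2$. Since $z_k^p=\Omega(\theta P_k)$, the cost is at least $c(1+\tau)P_k$, where $\tau=4\rho\lambda^2$ for a constant $\rho\in(0,1/4]$.

**Step 4: normalization.** The number $P_k$ depends on the stopping time, but always lies in $[1,\bar P]$, where $\bar P=\max_{k\le K}P_k=e^{O(1/\lambda)}$. The game is homogeneous, so we may rescale the strategy to multiply all costs by $\tau/(4\bar P)$.

Play rescaled copies on fresh coordinates until their rescaled values of $P_k$ sum to more than $1-\tau/4$. Each value is at most $\tau/4$, so the sum is at most $1$. Each is at least $\tau/(4\bar P)$, so at most $4\bar P/\tau$ copies are used. The concatenated covering vectors cost at most $1$, and the player pays at least

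$$c(1+\tau)(1-\tau/4)\ge c(1+\tau/2)\ge ce^{\tau/4}=ce^{\rho\lambda^2}.$$

The number of requests is bounded, and the dimension is at most $(Km+1)\,4\bar P/\tau\le me^{O(1/\lambda)}$. ∎

**Iterating the lemma.** Fix $\delta\in(0,1]$. Start from $c=1$ and apply the lemma while $\lambda>\delta$. Each application replaces $\lambda$ by $\lambda-\rho\lambda^2$, and so increases $1/\lambda$ by at least $\rho$. There are thus $O(1/\delta)$ applications, each multiplying the dimension by $e^{O(1/\delta)}$. Hence $C_pe^{-\delta}$ is forceable in dimension $e^{O(1/\delta^2)}$. Since coordinates may be left unused, some $c\ge C_p-O(1/\sqrt{\log d})$ is forceable in dimension $d$.

Rescale this strategy so that $\sum_iu_i^p\le1-1/d$ and the player pays at least $c(1-1/d)$. By uniform continuity, there is $\eta>0$ such that $\sum_i(u_i+\eta)^p\le1$ for every such $u$.

**From matrices to vectors.** Given a maximum rule, first present $\eta I$. For each request $a$, present the matrices $qq^\top$ for all $2^d$ sign choices in $q=(\pm\sqrt{a_1},\dots,\pm\sqrt{a_d})$. Let $X$ be the rule's answer after this batch, and give the adversary the vector

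$$v_i=1/\mathbb E\,(X^{-1})_{ii}.$$

These numbers are positive and finite because $X\succeq\eta I$. They are nondecreasing because inversion reverses the order. By monotonicity of the rule, $q^\top X^{-1}q\le1$ for every $q$ in the batch. Averaging over the signs and the rule's randomness gives $\sum_ia_i/v_i\le1$.

Thus $v$ is a legal answer. It is a deterministic function of the requests so far, so the resulting input sequence is fixed. Its length is bounded in terms of $p$ and $d$.

If $u$ covers all the requests, then $U=\operatorname{diag}(u)+\eta I$ is an envelope, and $\operatorname{tr}U^p\le1$. Jensen's inequality for $y\mapsto y^{-p}$, applied over both the spectral decomposition and the randomness, gives $v_i^p\le\mathbb E(X^p)_{ii}$. Hence

$$\mathbb E\operatorname{tr}X_T^p\ge c(1-1/d)\ge C_p-O(1/\sqrt{\log d}).\qquad∎$$

## C Proof of Theorem 3

Choose $d$ so that Theorem 2 with $p=1$ forces trace at least $2-\delta$, and let $\eta,N_0$ be as in that theorem. Put $\xi=\delta/(3d)$ and choose an integer $\ell\ge1$ with $N_0\beta_2^\ell\le\xi^2$. Let $N$ be large, and write $Q_t=H_t/\alpha_t$. Implicit constants below do not depend on $N$.

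**The losses.** We use $f_t(x)=\langle g_t,x\rangle$ in three stages.

1. Present $N$ zero gradients. The iterate does not move.
2. Encode each input $B$ of a maximum rule by the gradient $B/\sqrt{1-\beta_2}$, followed by $\ell$ zero gradients. At the time $t$ of that gradient, $V_t\succeq B^2$, so $\alpha_NQ_t\succeq H_t\succeq B$. Since $Q_t$ is nondecreasing, the answers $\alpha_NQ_t$ form a maximum rule. Present the sequence that Theorem 2 supplies for this rule. Let $U$ be its envelope, with $\operatorname{tr}U\le1$, and let $X$ be the last answer.
3. Put $Y=(2-\delta)X/\operatorname{tr}X\preceq X$. Present the gradient $-\xi Y$ for $J=\lfloor D/(\xi\alpha_N)\rfloor$ rounds.

The gradients are bounded independently of $N$. Stage 2 has $O(1)$ rounds, so $T=N+O(\sqrt N)$.

**The benchmark.** All inputs have norm at most $1$. During stage 2, the choice of $\ell$ gives $V_t\preceq B^2+\xi^2I$, where $B$ is the latest input. Stage 3 adds at most $\xi^2Y^2\preceq4\xi^2I$. Hence

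$$V_t^{1/2}\preceq(B^2+5\xi^2I)^{1/2}\preceq B+3\xi I\preceq U+3\xi I,$$

and $M_T\le1+\delta$.

**The regret.** Let $x^*=(D/2)I$ and $\Psi_t=\langle Y,x^*-x_t\rangle$, so that $\Psi_{N+1}=D\operatorname{tr}Y$. Projection is nonexpansive, so $\|x_{t+1}-x_t\|_{Q_t}\le\|m_t\|_{Q_t^{-1}}$. By Cauchy–Schwarz,

$$|\Psi_{t+1}-\Psi_t|\le\|Y\|_{Q_t^{-1}}\|m_t\|_{Q_t^{-1}}.\tag{7}$$

For $t>N$ we have $Q_t^{-1}\preceq(\alpha_N/\eta)I$. Stage 2 therefore changes $\Psi$ by $O(\alpha_N)$. It contributes at least $-O(1)$ to the regret against $x^*$.

In stage 3 we also have $Q_t^{-1}\preceq\alpha_NY^{-1}$, so $\|Y\|_{Q_t^{-1}}^2\le\alpha_N\operatorname{tr}Y$. In its $j$th round,

$$m_t=-(1-\beta_1^j)\xi Y+\beta_1^j\bar m,$$

where $\bar m$ is the bounded momentum at the end of stage 2. The right side of (7) is then at most $\xi\alpha_N\operatorname{tr}Y+O(\alpha_N\beta_1^j)$. Each round of this stage contributes $\xi\Psi_t$ to the regret, so

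$$
R_T\ge\xi\sum_{j=0}^{J-1}\big[(D-j\xi\alpha_N)\operatorname{tr}Y-O(\alpha_N)\big]-O(1)=\frac{(2-\delta)D^2\sqrt N}{2\alpha}-O(1).
$$

For large $N$ this is at least $(1-\delta)D^2\sqrt T/\alpha$. ∎

Encoding $B$ by $B^{1/2}/\sqrt{1-\beta_2}$ instead gives $V_t\succeq B$ when $B$ arrives, and $V_t\preceq U+\xi^2I$ throughout stage 2. So the lower bound $C_{1/2}=\sqrt3$ also holds for maxima of the moving averages $V_t$ themselves, for every $\beta_2$.

## D Proof of Theorem 4

In the variable $Y=X^{-1}$, program (2) minimizes

$$\tfrac1p\operatorname{tr}Y^{-p}+\operatorname{tr}(A^{p+1}Y)$$

over the nonempty convex set $\mathcal Y=\{Y\succ0:B^{1/2}YB^{1/2}\preceq I\}$. The objective is strictly convex. It tends to infinity if an eigenvalue of $Y$ tends to $0$ or $\infty$. There is therefore a unique minimizer.

Put $\Delta=X^{p+1}-A^{p+1}$. The gradient of the objective is $-\Delta$, so a feasible $X$ is optimal if and only if

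$$\operatorname{tr}(\Delta Y')\le\operatorname{tr}(\Delta X^{-1})\qquad\text{for all }Y'\in\mathcal Y.\tag{8}$$

**Diagonal inputs.** Let $X$ be the coordinatewise maximum. Then $\Delta$ is diagonal and nonnegative, and $\Delta_{ii}>0$ only if $X_{ii}=B_{ii}$. For such $i$, every $Y'\in\mathcal Y$ has $Y'_{ii}\le1/B_{ii}$. This gives (8).

**Monotonicity.** For any vector $w$ and small $s>0$, the matrix $X^{-1}-sww^\top$ lies in $\mathcal Y$. By (8), $w^\top\Delta w\ge0$. Thus $X^{p+1}\succeq A^{p+1}$, and taking the power $1/(p+1)$ gives $X\succeq A$.

**The ratio.** Let $U$ be an envelope, so that $U^{-1}\in\mathcal Y$ at every step. The function $Z\mapsto\operatorname{tr}Z^{p/(p+1)}$ is concave, with gradient $\frac p{p+1}X^{-1}$ at $X^{p+1}$. Together with (8), this yields

$$\operatorname{tr}(\Delta U^{-1})\le\operatorname{tr}(\Delta X^{-1})\le(1+1/p)\big(\operatorname{tr}X^p-\operatorname{tr}A^p\big).$$

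Also $\operatorname{tr}(X_0^{p+1}U^{-1})\le\operatorname{tr}X_0^p$, because $U\succeq X_0$. Summing over the steps gives

$$\operatorname{tr}(X_T^{p+1}U^{-1})\le(1+1/p)\operatorname{tr}X_T^p.$$

Work in an eigenbasis of $X_T$, with eigenvalues $s_i$, and put $y_i=(U^{-1})_{ii}$. Jensen's inequality gives $\sum_iy_i^{-p}\le\operatorname{tr}U^p$. By Hölder's inequality,

$$
\operatorname{tr}X_T^p\le\Big(\sum_is_i^{p+1}y_i\Big)^{\frac p{p+1}}\Big(\sum_iy_i^{-p}\Big)^{\frac1{p+1}}\le\big((1+1/p)\operatorname{tr}X_T^p\big)^{\frac p{p+1}}\big(\operatorname{tr}U^p\big)^{\frac1{p+1}}.
$$

Rearranging gives $\operatorname{tr}X_T^p\le C_p\operatorname{tr}U^p$. ∎

## E Proof of Theorem 5

Fix $x\in\mathcal F$. Put $Q_t=H_t/\alpha_t$ for $t\ge1$, $Q_0=0$, and $W=\sum_{t\le T}\alpha_t\|m_t\|_{H_t^{-1}}^2$. Nonexpansiveness of the projection gives

$$2\langle m_t,x_t-x\rangle\le\|x_t-x\|_{Q_t}^2-\|x_{t+1}-x\|_{Q_t}^2+\alpha_t\|m_t\|_{H_t^{-1}}^2.$$

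We have $Q_t\succeq Q_{t-1}$ and $(x_t-x)(x_t-x)^\top\preceq D^2I$. Summing therefore gives

$$\sum_t\langle m_t,x_t-x\rangle\le\tfrac12D^2\operatorname{tr}Q_T+\tfrac12W.$$

We treat momentum as Alacaoglu et al. (2020) do. With $b=\beta_1/(1-\beta_1)$, we have $g_t=m_t+b(m_t-m_{t-1})$. Summation by parts gives

$$
\sum_t\langle m_t-m_{t-1},x_t-x\rangle=\langle m_T,x_T-x\rangle+\sum_{t<T}\langle m_t,x_t-x_{t+1}\rangle\le D\operatorname{tr}(m_Tm_T^\top)^{1/2}+W.
$$

By convexity of the losses,

$$R_T\le\frac{D^2\sqrt T}{2\alpha}\operatorname{tr}H_T+\Big(\frac12+b\Big)W+bD\operatorname{tr}(m_Tm_T^\top)^{1/2}.\tag{9}$$

For any vector $y$, Cauchy–Schwarz gives

$$\|m_t^\top y\|^2\le(1-\beta_1)^2\Big(\sum_{s\le t}\gamma^{2(t-s)}\Big)\Big(\sum_{s\le t}\beta_2^{t-s}\|g_s^\top y\|^2\Big)\le\Lambda\,y^\top V_ty.$$

Hence $m_tm_t^\top\preceq\Lambda V_t$, and $\operatorname{tr}(m_Tm_T^\top)^{1/2}\le\sqrt\Lambda\,M_T$. Since $V_t^{1/4}H_t^{-1}V_t^{1/4}\preceq I$, we also have

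$$\|m_t\|_{H_t^{-1}}^2\le\Lambda\operatorname{tr}(H_t^{-1}V_t)\le\Lambda\operatorname{tr}V_t^{1/2}\le\Lambda M_T.$$

Thus $W\le2\alpha\Lambda\sqrt T\,M_T$.

If $U$ attains $M_T$, then $U+\epsilon I$ is an envelope of $\epsilon I,V_1^{1/2},\dots,V_T^{1/2}$. Theorem 4 gives $\operatorname{tr}H_T\le2(M_T+d\epsilon)$. If every $V_t$ is diagonal, then $H_T$ is the coordinatewise maximum, and $\operatorname{tr}H_T\le M_T+d\epsilon$. Substituting into (9) proves both claims. ∎

## F Proof of Theorem 6

As in lower bounds for online linear regression, we reveal a hidden vector at successively finer scales. Let $m=d-1$, and let $K$ be the largest integer with $m4^{K+1}\le\kappa$. Since $\kappa\ge16d^2$, we have $K\ge1$ and $K=\Omega(\log\kappa)$. Draw independent uniform $\sigma_1,\dots,\sigma_K\in\{\pm1\}^m$, and put

$$L_k=2^k\sqrt m,\qquad\theta^{(k)}=\sum_{l=1}^k\sigma_l/L_l,\qquad y=e_0-\sum_{j=1}^m\theta_j^{(K)}e_j.$$

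Then $1\le\|y\|^2\le2$. In stage $k=1,\dots,K$, present $qq^\top$ for the $m$ vectors $q=L_k(\theta_j^{(k-1)}e_0+e_j)$.

Each of these vectors satisfies $|y^\top q|\le2$ and $\|q\|^2\le2L_K^2$. With $P=yy^\top/\|y\|^2$, the matrix $U=8P+4L_K^2(I-P)$ is therefore an envelope. It satisfies $U\preceq\kappa I$ and $y^\top Uy\le16$.

Let $X^{(k)}$ be the answer after stage $k$, and set $X^{(0)}=0$. Put $s_k=\sum_{j=1}^mX^{(k)}_{jj}$, so that $s_k\ge mL_k^2$ for $k\ge1$. The increment $X^{(k)}-X^{(k-1)}$ is positive semidefinite, and is determined by $\sigma_1,\dots,\sigma_{k-1}$ and the rule's randomness. Averaging over $\sigma_k$ gives

$$\mathbb E\,y^\top(X^{(k)}-X^{(k-1)})y\ge\mathbb E\,(s_k-s_{k-1})/L_k^2.$$

Summing by parts,

$$\mathbb E\,y^\top X^{(K)}y\ge\frac34\sum_{k=1}^K\frac{\mathbb Es_k}{L_k^2}\ge\frac34mK.$$

Some fixed choice of signs attains this bound, which proves the theorem. ∎

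For the matching upper bound, we recall the argument of Makarychev et al. (2022). A nontrivial update (3) increases $\log\det A$ by $\log s$. It increases $\operatorname{tr}(U^{-1}A)$ by at most $1-1/s\le\log s$. Hence the potential $\operatorname{tr}(U^{-1}A)-\log\det(U^{-1}A)$ never increases. It starts at no more than $d(1+\log\kappa)$. Since $x-\log x\ge x/2$ for $x>0$, it follows that $X_T\preceq2d(1+\log\kappa)\,U$.
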